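\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tU}{\widetilde U}
\newcommand{\eps}{\epsilon}
\newcommand{\uth}{\underline{\theta}}

\title{A Debiased Contour Stochastic Gradient Langevin Dynamics Algorithm: Exact Convergence for Every Batch Size and Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contour stochastic gradient Langevin dynamics (CSGLD) is a dynamic importance sampler for multi-modal distributions. Its known error bounds contain two terms that do not decay, one from the energy partition and one from mini-batch noise, and they assume that the self-adapting parameter stays in a compact set. We remove both terms and the assumption by changing the importance weights. The correct weight is a \emph{geometric} mean over mini-batches, and it has an unbiased estimator with values in $[0,1]$. With this weight, for every fixed batch size and partition, the self-adapting parameter is stable and converges to the exact fixed point. The weighted averaging estimator of any bounded measurable function has mean-square error $\cO(k^{-2/3})$ after $k$ iterations, the rate of plain SGLD. For the original weights we replace each of the three persistent error terms by its square, and we show by examples that the partition term, the noise term and the compactness assumption cannot be dropped.
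\end{abstract}

\section{Introduction}

Uncertainty quantification on large datasets calls for Monte Carlo algorithms that read few data points per step. Stochastic gradient Langevin dynamics (SGLD) \cite{WT} is the basic such algorithm, and its accuracy is well understood. With learning rate $\eps$, the average of a smooth function over $k$ iterations has mean-square error $\cO(\frac1{k\eps}+\eps^2)$ for any batch size \cite{CDC,TTV,VZT}. On a multi-modal target, however, SGLD can remain near one mode for a very long time.

Flat histogram algorithms \cite{WL,LLC} address this by learning the probabilities $\theta_\star$ of $m$ energy bands and penalizing the likely ones. Deng, Lin and Liang \cite{DLL} combined this idea with SGLD in the contour SGLD (CSGLD) algorithm. Let $\omega_k$ be the step size used to learn $\theta_\star$, and let $\sigma^2$ bound the variance of the mini-batch energy. Their two theorems state that the estimate $\theta_k$ and the weighted average $\widetilde f_k$ of a bounded function $f$ satisfy
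\begin{align}
\E|\theta_k-\theta_\star|^2&=\cO\Big(\omega_k+\sup_{j\ge k_0}\eps_j+\frac1m+\sigma^2\Big),\label{old1}\\
|\E\widetilde f_k-\pi(f)|&=\cO\Big(\frac1{k\eps}+\sqrt{\tfrac1k\textstyle\sum_{j\le k}\omega_j}+\sqrt\eps+\frac1{\sqrt m}+\sigma\Big),\label{old2}
\end{align}
where $\pi$ is the target. For an interacting variant, Deng et al.\ \cite{ICSGLD} later proved local convergence and asymptotic normality around a point at distance $\cO(\eps+\frac1m+\sigma^2)$ from the desired one. None of these bounds tends to zero when the partition and the batch size are fixed. The proofs also take for granted that $\theta_k$ keeps away from the boundary of the simplex.

This paper shows that both limitations come from the importance weights. We keep the simulation step of CSGLD and correct the weights. For the resulting \emph{debiased CSGLD} algorithm, with its weighted average $\widehat f_k$, we prove
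\[
\E|\theta_k-\theta_\star|^2=\cO\Big(\frac{\omega_k}{\eps_k}+\eps_k^2\Big),\qquad
\E|\widehat f_k-\pi(f)|^2=\cO\Big(\frac1{k\eps_k}+\eps_k^2\Big)
\]
for every batch size and every $m\ge2$, with no projection and no compactness assumption. The same analysis improves the terms $\sqrt\eps+\frac1{\sqrt m}+\sigma$ in \eqref{old2} to $\eps+\frac1m+\sigma^2$ for the original algorithm.

\section{Debiased contour stochastic gradient Langevin dynamics}

The target is $\pi(x)\propto e^{-U(x)}$ on $\R^d$. A temperature $\tau\neq1$ is covered by dividing energies by $\tau$ and multiplying learning rates by $\tau$. A random mini-batch $\xi$ of $n$ out of $N$ data points gives an energy estimate $\tU(x,\xi)$, scaled so that $\E_\xi\tU(x,\xi)=U(x)$.

Fix levels $u_1<\dots<u_m$ with spacing $\Delta u$. The energy bands are $(-\infty,u_1]$, $(u_1,u_2],\dots,(u_{m-1},\infty)$. Let $J(u)$ be the number of the band containing $u$, and put $\theta_\star(i)=\pi(\{J(U)=i\})$. Fix $\zeta>0$. For $\theta$ in the open simplex $\Theta$, let $\psi_\theta$ be the continuous function with
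\[
\psi_\theta(u_i)=\zeta\log\theta(i),\qquad i=1,\dots,m,
\]
which is linear between consecutive levels and constant on $(-\infty,u_1]$ and on $[u_m,\infty)$. Up to $u_m$ this is the function $\zeta\log\Psi_\theta$ of \cite{DLL}. The analysis there treats the energy as bounded above; freezing $\psi_\theta$ beyond $u_m$ is our convention for unbounded energies. With $\psi'_\theta$ the left derivative, the simulation step of CSGLD is
\begin{equation}\label{sim}
x_{k+1}=x_k-\eps_k\,b_{\theta_k}(x_k,\xi_k)+\sqrt{2\eps_k}\,z_k,\qquad
b_\theta(x,\xi)=\big[1+\psi_\theta'(\tU(x,\xi))\big]\nabla\tU(x,\xi).
\end{equation}
The batch $\xi_k$ and the standard Gaussian vector $z_k$ are drawn afresh at every step.

\subsection{The na\"ive importance weight}
CSGLD gives the sample $x$ the weight $\theta^\zeta(J(\tU(x,\xi)))$, both in the update of $\theta$ and in the estimator
\begin{equation}\label{oldest}
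\widetilde f_k=\frac{\sum_{j<k}\theta_j^\zeta(J(\tU(x_j,\xi_j)))f(x_j)}{\sum_{j<k}\theta_j^\zeta(J(\tU(x_j,\xi_j)))}.
\end{equation}
This weight fails to match the dynamics in two ways. It is a step function of the energy, while the dynamics uses an interpolation. It also averages arithmetically over batches, while the dynamics averages logarithms, as we now show.

\subsection{How to remove the bias}
The same batch appears in both factors of $b_\theta$. Hence $b_\theta(\cdot,\xi)$ is the weak gradient of $\tU+\psi_\theta(\tU)$, and the mean drift is \emph{exactly a gradient}, however noisy the batches are:
\begin{equation}\label{grad}
\E_\xi\, b_\theta(\cdot,\xi)=\nabla(U+\log w_\theta)\ \text{ a.e.},\qquad w_\theta(x)=\exp\big(\E_\xi\,\psi_\theta(\tU(x,\xi))\big)\in(0,1].
\end{equation}
So \eqref{sim} discretizes the Langevin diffusion with invariant density proportional to $\pi/w_\theta$, and the right weight is $w_\theta$.

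The exponential of an expectation can be estimated by the Poisson estimator \cite{Wagner,BPRF}. Put $\lambda=-\min\psi_\theta>0$, draw $L\sim\mathrm{Poisson}(\lambda)$ and independent batches $\xi^1,\dots,\xi^L$, and set
\begin{equation}\label{poi}
W=\prod_{l=1}^{L}\Big(1+\frac{\psi_\theta(\tU(x,\xi^l))}{\lambda}\Big)\in[0,1].
\end{equation}
Since $\E t^L=e^{\lambda(t-1)}$, we have $\E W=w_\theta(x)$. The expected cost is $\zeta\max_i\log(1/\theta(i))$ mini-batch energies, and no gradients are needed.

\subsection{Estimation via stochastic approximation}
Algorithm \ref{alg} uses \eqref{poi} in a fraction $q\in(0,1]$ of the iterations. Here $e_1,\dots,e_m$ is the standard basis of $\R^m$.

\begin{algorithm}[h]
\caption{Debiased CSGLD, started from fixed $x_0\in\R^d$ and $\theta_0\in\Theta$. All draws use fresh randomness.}\label{alg}
\begin{algorithmic}
\STATE \textbf{[1.] (Data subsampling and simulation)} Draw $\xi_k$ and $z_k$, and compute $x_{k+1}$ by \eqref{sim}.
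\STATE \textbf{[2.] (Weighting)} With probability $1-q$, set $W_k=0$ and $J_k=1$. Otherwise draw $W_k$ by \eqref{poi} at $(x_k,\theta_k)$, and compute an index: either the \emph{exact index} $J_k=J(U(x_k))$, or the \emph{stochastic index} $J_k=J(\tU(x_k,\xi_k'))$ from one further batch.
\STATE \textbf{[3.] (Stochastic approximation)} Set $\theta_{k+1}=\theta_k+\omega_kW_k(e_{J_k}-\theta_k)$.
\STATE \textbf{Output:} $\widehat f_k=\sum_{j<k}W_jf(x_j)\big/\sum_{j<k}W_j$, with $0/0=0$.
\end{algorithmic}
\end{algorithm}

The type of index is fixed for the whole run. Let $\nu(x)\in\R^m$ be the law of the index at the point $x$, and put
\[
\theta_\infty=\int\nu(x)\,\pi(dx).
\]
With the exact index, $\theta_\infty=\theta_\star$; for $q=n/N$ this index costs on average one mini-batch per iteration. With the stochastic index the algorithm never needs a full pass, and $\theta_\infty$ lists the band probabilities of the mini-batch energy under $\pi$. In both cases $\widehat f_k$ will converge to $\pi(f)$ itself.

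\subsection{Related work}
Our results differ from earlier ones in three respects.

First, the known exact convergence theorems for this family of samplers use exact energies. Fort et al.\ \cite{Fort15,Fort18} prove stability and consistency for Wang--Landau and partially biased algorithms with Metropolis kernels. Bena\"im and Br\'ehier \cite{BB} treat adaptive biasing potentials in continuous time, where a positive smoothing kernel keeps the bias bounded. They weight by the exponential of the bias actually applied, and \eqref{grad} carries that principle over to mini-batches. The Poisson estimator has been used for subsampling in pseudo-marginal MCMC \cite{Quiroz}.

Second, we prove stability for a Langevin kernel, whose drift grows without bound as $\theta$ approaches the boundary of $\Theta$. Like \cite{BMP,DLL}, we control fluctuations through a Poisson equation. Its weighted form is connected with the time change in \cite{BB}, and it appears, with the associated asymptotic variance, in \cite{CLSV}. The fact we exploit is that its solution is bounded by a \emph{power} of $\max_i\log(1/\theta(i))$, although the mixing time can be exponential in this quantity.

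Third, the drift \eqref{sim} is discontinuous and $f$ is only measurable. The usual route to first-order accuracy \cite{MST,CDC,VZT} needs three or four derivatives of the Poisson solution, and these are not available. We instead convert the continuous solution into an approximate solution of the discrete equation by an explicit Fourier multiplier.

\section{Theoretical study of the debiased CSGLD algorithm}

We assume that the mini-batch energies are smooth and dissipative and that $\theta_\infty\in\Theta$. We take $\eps_k\asymp k^{-\beta}$ and $\omega_k\asymp k^{-\alpha}$, where $0<\beta<1$ and $\alpha\le1$ is close enough to $1$. The precise assumptions and all proofs for this section are in the supplementary material.

\subsection{Convergence analysis}
Averaging step 3 under the density $\pi/(Z_\theta w_\theta)$, where $Z_\theta=\pi(1/w_\theta)$, gives the mean field
\[
h(\theta)=qZ_\theta^{-1}(\theta_\infty-\theta).
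\]
The perturbation term in the mean field of \cite{DLL} has disappeared. The main difficulty is to keep $\theta_k$ away from the boundary.

\begin{lemma}[Stability, informal version of Lemma \ref{stab}]
The random variable $\inf_k\min_i\theta_k(i)$ has finite negative moments of every order.
\end{lemma}

\begin{theorem}[$L^2$ convergence rate, informal version of Theorem \ref{T1}]\label{t1}
For every batch size, every $m\ge2$ and every $\zeta>0$, $\theta_k\to\theta_\infty$ almost surely. If $\alpha<1$, then
\[
\E|\theta_k-\theta_\infty|^2=\cO\Big(\frac{\omega_k}{\eps_k}+\eps_k^2\Big).
\]
\end{theorem}
The choice $\beta=\alpha/3$ gives the rate $k^{-2\alpha/3}$, whereas the right side of \eqref{old1} has a positive limit.

\subsection{Ergodicity and dynamic importance sampler}

\begin{theorem}[Convergence of the weighted averaging estimators, informal version of Theorem \ref{T2}]\label{t2}
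For every batch size, every $m\ge2$, every $\zeta>0$ and every bounded measurable $f$,
\[
\E|\widehat f_k-\pi(f)|^2=\cO\Big(\frac1{k\eps_k}+\eps_k^2\Big).
\]
If $\alpha<1$, the bias is $\cO(\omega_k/\eps_k+\eps_k)$. If $\beta>1/3$, then $\sqrt{k\eps_k}\,(\widehat f_k-\pi(f))$ has a centered Gaussian limit.
\end{theorem}
At $\beta=1/3$ the mean-square error is $\cO(k^{-2/3})$, as for SGLD with smooth test functions \cite{TTV}. The Gaussian limit is non-degenerate for non-constant $f$, so the term $1/(k\eps_k)$ cannot be improved.

\paragraph{Discussion of the original weights.} The method also applies to CSGLD as it stands.

\begin{theorem}[Original estimator, informal version of Theorem \ref{T3}]\label{t3}
Under the compactness assumption of \cite{DLL}, with a constant learning rate and a fixed energy range,
\[
\big(\E|\widetilde f_k-\pi(f)|^2\big)^{1/2}=\cO\Big(\frac1{\sqrt{k\eps}}+\frac{\sum_{j<k}\omega_j}{k\eps}+\eps+\frac1m+\sigma^2\Big).
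\]
If the same trajectory is reweighted by \eqref{poi}, the last two terms disappear.
\end{theorem}
This bounds the root-mean-square error, and hence the bias. The three terms that survive as $k\to\infty$ are the squares of those in \eqref{old2}. For fixed $\eps$, the other terms also decay faster in $k$ than those in \eqref{old2}. We do not compare their dependence on $\eps$, since \cite{DLL} does not track how the constant in its Poisson equation depends on $\eps$.

\section{Analytical studies}

Two examples with $U(x)=x^2/2$ on $\R$ and $\zeta=1$ show that the weights had to be changed.

\subsection{The original update can be unstable}
Let $m=2$ and $0<u_1<h$. Let $\tU=U+\xi$, where $\xi=h$ with probability $2/3$ and $\xi=-2h$ otherwise. Run the original update
\[
\theta_{k+1}=\theta_k+\omega_k\theta_k(J_k)(e_{J_k}-\theta_k),
\]
where $J_k$ is the stochastic index from a fresh batch $\xi_k'$. Suppose $\omega_k\le1/2$, $\sum\omega_k=\infty$ and $\sum\omega_k^2<\infty$.

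If $J_k=1$, then $\log(\theta_k(1)/\theta_k(2))$ changes by
\[
\log(1+\omega_k\theta_k(2))-\log(1-\omega_k\theta_k(1))=\omega_k+\cO(\omega_k^2).
\]
If $J_k=2$, it changes by $-\omega_k+\cO(\omega_k^2)$. Wherever the sampler is, $\xi_k'=h$ forces $J_k=2$. Therefore
\[
\log\frac{\theta_k(1)}{\theta_k(2)}\le C+\sum_{j<k}\omega_j\big(2\cdot1_{\xi_j'=-2h}-1\big).
\]
The sum equals $-\frac13\sum_{j<k}\omega_j$ plus an $L^2$-bounded martingale. So $\theta_k(1)\to0$ almost surely, for any learning rates, although $\theta_\star(1)>0$. Thus compactness does not follow from smoothness and dissipativity for the original update. Theorem \ref{t1} applies to this example with either index.

\subsection{The orders $1/m$ and $\sigma^2$ are attained}\label{ex2}
Let $\tU=U\pm\sigma$ with equal probabilities, where $0\le\sigma\le1/4$. Take $u_1=1$ and $u_m=2$, and freeze $\theta(i)\propto e^{-u_i}$. Then $\psi_\theta'=-1_{(1,2]}$, and the hypotheses of Theorem \ref{T3} hold uniformly in $m$ and $\sigma$. Put $r=\E_\xi\theta(J(\tU))/w_\theta$. By Theorem \ref{T3}(c), $\widetilde f_k$ tends to $\pi(rf)/\pi(r)$ when $k\to\infty$ and then $\eps\to0$. For $f=1_{U\le1/2}$ we have $rf=f$, so the limiting error is $\pi(f)(1/\pi(r)-1)$.

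If $\sigma=0$, then $r=e^{-(u_{J(U)}-U)}$ on $\{1<U\le2\}$ and $r=1$ elsewhere. The density of $U$ is bounded below on $[1,2]$, so the error has exact order $\Delta u\asymp1/m$.

If $\sigma>0$, then $r\ge e^{-\Delta u}$ everywhere by Jensen's inequality, and $r\ge e^{-\Delta u}\cosh\sigma$ on $\{5/4\le U\le7/4\}$. Hence $\pi(r)\ge e^{-\Delta u}(1+c\sigma^2)$ for an absolute $c>0$. The error therefore has exact order $\sigma^2$ once $\Delta u/\sigma^2$ is small.

\section{Conclusion}
The mini-batch dynamics of CSGLD targets an explicit flattened density. Weighting by the matching geometric mean makes the algorithm stable and consistent at any fixed batch size and partition, with the mean-square rate of SGLD.

The results have limits. We impose smoothness and dissipativity on each batch, as in \cite{RRT}, while \cite{DLL} imposes them on averages. Without a safeguard on $\theta_k$, the admissible range of $\alpha$ depends on the dimension; Section \ref{more} gives a safeguard that removes this restriction. Our constants depend on the Poincar\'e constant of $\pi$, so we do not quantify the acceleration gained by flattening.

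\begin{thebibliography}{99}\small
\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.}, 2008.
\bibitem{BB} M. Bena\"im, C.-E. Br\'ehier. Convergence analysis of adaptive biasing potential methods for diffusion processes. arXiv:1707.04880.
\bibitem{BMP} A. Benveniste, M. M\'etivier, P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 2006.
\bibitem{CLSV} M. Chak, T. Leli\`evre, G. Stoltz, U. Vaes. Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.
\bibitem{CDC} C. Chen, N. Ding, L. Carin. On the convergence of stochastic gradient MCMC algorithms with high-order integrators. \emph{NeurIPS}, 2015.
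\bibitem{DLL} W. Deng, G. Lin, F. Liang. A contour stochastic gradient Langevin dynamics algorithm for simulations of multi-modal distributions. \emph{NeurIPS}, 2020. arXiv:2010.09800.
\bibitem{ICSGLD} W. Deng, S. Liang, B. Hao, G. Lin, F. Liang. Interacting contour stochastic gradient Langevin dynamics. \emph{ICLR}, 2022.
\bibitem{Fort15} G. Fort, B. Jourdain, E. Kuhn, T. Leli\`evre, G. Stoltz. Convergence of the Wang--Landau algorithm. \emph{Math. Comp.}, 2015.
\bibitem{Fort18} G. Fort, B. Jourdain, T. Leli\`evre, G. Stoltz. Convergence and efficiency of adaptive importance sampling techniques with partial biasing. arXiv:1610.09194.
\bibitem{GT} D. Gilbarg, N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{LLC} F. Liang, C. Liu, R. Carroll. Stochastic approximation in Monte Carlo computation. \emph{J. Amer. Statist. Assoc.}, 2007.
\bibitem{MST} J. Mattingly, A. Stuart, M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.}, 2010.
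\bibitem{Quiroz} M. Quiroz, M.-N. Tran, M. Villani, R. Kohn, K.-D. Dang. The block-Poisson estimator for optimally tuned exact subsampling MCMC. \emph{J. Comput. Graph. Statist.}, 2021.
\bibitem{RRT} M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{TTV} Y. W. Teh, A. Thi\'ery, S. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. \emph{JMLR}, 2016.
\bibitem{VZT} S. Vollmer, K. Zygalakis, Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{JMLR}, 2016.
\bibitem{Wagner} W. Wagner. Unbiased Monte Carlo evaluation of certain functional integrals. \emph{J. Comput. Phys.}, 1987.
\bibitem{WL} F. Wang, D. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. \emph{Phys. Rev. Lett.}, 2001.
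\bibitem{WT} M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.
\end{thebibliography}

\newpage
\appendix
\begin{center}\large\textbf{Supplementary Material}\end{center}

Section \ref{back} lists the standard tools. Section \ref{conv} proves stability and the convergence of $\theta_k$; its technical lemmas are proved in Section \ref{tech} and do not rely on Lemma \ref{stab} or Theorem \ref{T1}. Section \ref{erg} treats the estimators, and Section \ref{more} discusses larger step sizes.

\section{Background on the Poisson equation and martingales}\label{back}

Write $\rho(x)=(1+|x|^2)^{1/2}$ and $\bar f=f-\pi(f)$, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. The space $H^1(\pi)$ consists of the $v\in H^1_{\rm loc}$ with $v,\nabla v\in L^2(\pi)$; the subspace $C_c^\infty$ is dense in it. We use three known facts.

\paragraph{Poincar\'e inequality \cite{BBCG}.} If $U\in C^2$ and $\langle\nabla U(x),x\rangle\ge|x|$ for large $|x|$, then there is $C<\infty$ with $\pi(\bar v^2)\le C\pi(|\nabla v|^2)$ for all $v\in H^1(\pi)$.

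\paragraph{Interior estimates \cite[Chapter 9]{GT}.} Let $v\in H^1_{\rm loc}$ solve $\Delta v-b\cdot\nabla v=h$ in distributions, with $b$ and $h$ locally bounded. Then $v\in W^{2,p}_{\rm loc}$ for all $p<\infty$, so $v\in C^1$. If $r|b|\le C_0$ on the ball $B(x,r)$, then Theorems 9.11 and 9.20 there give, after scaling,
\begin{equation}\label{int1}
|v(x)|+r|\nabla v(x)|\le C(d,C_0)\Big(r^{-d/2}\|v\|_{L^2(B(x,r))}+r^2\sup_{B(x,r)}|h|\Big).
\end{equation}
Moreover,
\begin{equation}\label{int2}
\|\nabla^2v\|_{L^2(B(x,1))}\le C(d)\big(\|v\|_{L^2(B(x,2))}+\|\Delta v\|_{L^2(B(x,2))}\big).
\end{equation}

\paragraph{Burkholder's inequality.} For martingale differences $D_j$ and $p\ge2$, with an absolute constant $C$,
\[
\Big\|\max_k\Big|\sum_{j<k}D_j\Big|\Big\|_p\le Cp\Big(\sum_j\|D_j\|_p^2\Big)^{1/2}.
\]

\section{Stability and convergence analysis}\label{conv}

\subsection{A general contour scheme}
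A \emph{profile} is a continuous function $\psi:\R\to(-\infty,0]$ that is linear between consecutive levels and constant on $(-\infty,u_1]$ and on $[u_m,\infty)$. Put $\|\psi\|=\sup|\psi|+\sup|\psi'|$, and let $\TV(\psi')$ be the sum of the absolute jumps of $\psi'$. Define $b_\psi(x,\xi)$ and $w_\psi$ as in \eqref{sim} and \eqref{grad}, and set
\[
b_\psi(x)=\E_\xi b_\psi(x,\xi),\qquad \cL_\psi=\Delta-b_\psi\cdot\nabla,\qquad
P_{\psi,\eps}G(x)=\E\,G\big(x-\eps b_\psi(x,\xi)+\sqrt{2\eps}\,z\big).
\]
A \emph{contour scheme} is the recursion \eqref{sim} driven by profiles $\psi_k$, where $(x_k,\psi_k)$ is adapted to a filtration $(\F_k)$, and $(\xi_k,z_k)$ is $\F_{k+1}$-measurable and independent of $\F_k$. We write $w_k=w_{\psi_k}$ and $T_k=\sum_{j<k}\omega_j$. Algorithm \ref{alg} is a contour scheme with $\psi_k=\psi_{\theta_k}$, and it satisfies
\begin{equation}\label{unb}
\E[W_k\mid\F_k]=q\,w_k(x_k),\qquad \E[W_ke_{J_k}\mid\F_k]=q\,w_k(x_k)\,\nu(x_k).
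\end{equation}

\subsection{Convergence of parameter estimation}

\begin{assump}[Smoothness]\label{A1}
$\tU$ is jointly measurable. There is $M$ such that, for every $\xi$, $\tU(\cdot,\xi)\in C^2$, $\|\nabla^2\tU(\cdot,\xi)\|_{\rm op}\le M$ and $|\tU(0,\xi)|+|\nabla\tU(0,\xi)|\le M$.
\end{assump}

\begin{assump}[Dissipativity]\label{A2}
There are $a,a'>0$ with $\langle\nabla\tU(x,\xi),x\rangle\ge a|x|^2-a'$ for all $x$ and $\xi$.
\end{assump}

\begin{assump}[Non-empty bands]\label{A3}
$\kappa:=\min_i\theta_\infty(i)>0$.
\end{assump}

\begin{assump}[Learning rate and step size]\label{A4}
$\eps_k=\eps_0(k+1)^{-\beta}$ and $\omega_k=A_1/(k^\alpha+A_2)$, where
\[
0<\eps_0\le\bar\eps:=\min\Big(1,\frac a{8M^2}\Big),\quad 0<A_1\le\frac{A_2}2,\quad 0<\beta<1,\quad 0\le1-\alpha<c_d\min(\beta,1-\beta).
\]
The constant $c_d\in(0,1/8]$ depends only on $d$ and is fixed in the proof of Lemma \ref{stab}.
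\end{assump}

Integrating Assumption \ref{A2} along rays gives $\tU(x,\xi)\ge a|x|^2/4-C$. Fix $R_0$ such that $R_0^2\ge\max(1,4a'/a)$ and $\tU(x,\xi)>u_m$ for all $|x|\ge R_0$ and all $\xi$. Then $b_\psi(x,\xi)=\nabla\tU(x,\xi)$ for $|x|\ge R_0$, and for all profiles $\psi,\varphi$,
\[
|b_\psi(x,\xi)|\le C(1+\|\psi\|)\rho(x),\qquad |b_\psi(x,\xi)-b_\varphi(x,\xi)|+|w_\psi(x)-w_\varphi(x)|\le C\|\psi-\varphi\|.
\]

Constants may change from line to line. In the next two lemmas and in Section \ref{tech}, exponents $c$ depend only on $d$ and on the growth exponent $s$ of the test function. Constants $C$ there may depend also on $U,M,a,a',u_m,x_0$, but not on $m$, $\psi$ or $\eps$. In results about Algorithm \ref{alg}, $C$ may depend on all fixed parameters, but never on the iteration number.

\begin{lemma}[Uniform moments]\label{mom}
Under Assumptions \ref{A1} and \ref{A2}, consider a contour scheme with $\eps_k\le\bar\eps$ and $\eps_k\|\psi_k\|\le C_1$ for a deterministic $C_1$. Then $\sup_k\E e^{a|x_k|^2/16}\le C$, where $C$ depends also on $C_1$.
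\end{lemma}

\begin{lemma}[Discrete Poisson equation]\label{dpe}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $f$ be Borel with $|f|\le\rho^s$, $s\ge1$. Consider either of two cases:
\begin{itemize}
\item[(A)] profiles with $1+\|\psi\|\le\Lambda$, and $B=C\Lambda^c$, $\gamma=1/2$;
\item[(B)] profiles with $1+\|\psi\|+\TV(\psi')\le\Lambda$, and $B=Ce^{c\Lambda}$, $\gamma=1$.
\end{itemize}
In each case there are Borel functions $G=G_{\psi,\eps}$, $0<\eps\le1$, defined independently of $\Lambda$, such that everywhere
\begin{gather}
\big|\eps^{-1}(G-P_{\psi,\eps}G)-w_\psi\bar f\big|\le B\eps^\gamma\rho^c,\label{G1}\\
|G|\le B\rho^c,\qquad |G(y)-G(x)|\le B(\rho(x)+\rho(y))^c(|y-x|+\eps),\label{G2}\\
|G_{\psi,\eps}-G_{\varphi,\eps'}|\le B\big(\|\psi-\varphi\|+|\log(\eps/\eps')|\big)\rho^c.\label{G3}
\end{gather}
\end{lemma}

Case (A) is less accurate but polynomial in $\Lambda$, and it will give stability. Case (B) will then give the rates.

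For a contour scheme, put $G_j=G_{\psi_j,\eps_j}$, $Y_j=G_j(x_j)$ and $D_j=G_j(x_{j+1})-P_{\psi_j,\eps_j}G_j(x_j)$. The $D_j$ are martingale differences, and
\[
(G_j-P_{\psi_j,\eps_j}G_j)(x_j)=Y_j-Y_{j+1}+D_j+(G_{j+1}-G_j)(x_{j+1}).
\]
Thus
\begin{equation}\label{dec}
w_j(x_j)\bar f(x_j)=\frac{Y_j-Y_{j+1}+D_j}{\eps_j}+E_j,
\end{equation}
where, by \eqref{G1}--\eqref{G3} and after enlarging $C$ and $c$,
\begin{equation}\label{decb}
|Y_j|\le Bh_j,\qquad\|D_j\|_p\le\sqrt{\eps_j}\,\|Bh_j\|_p,\qquad|E_j|\le Bh_j\Big(\eps_j^\gamma+\frac{\delta_j}{\eps_j}\Big).
\end{equation}
Here $h_j=(\rho(x_j)+\rho(x_{j+1})+|z_j|)^c$ and $\delta_j=\|\psi_{j+1}-\psi_j\|+|\log(\eps_j/\eps_{j+1})|$. The number $\Lambda$ inside $B$ is any bound, possibly random, that is valid for $\psi_j$ and $\psi_{j+1}$. When Lemma \ref{mom} applies, sub-Gaussian tails give, for $p\ge2$,
\begin{equation}\label{hmax}
\|h_j\|_p\le Cp^{c/2},\qquad\Big\|\max_{j\le k}h_j\Big\|_p\le C(p\log(k+2))^{c/2}.
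\end{equation}

\begin{lemma}[Stability]\label{stab}
Under Assumptions \ref{A1}--\ref{A4}, the variable $\uth=\inf_k\min_i\theta_k(i)$ in Algorithm \ref{alg} satisfies $\E\,\uth^{-p}<\infty$ for all $p>0$.
\end{lemma}

\begin{proof}
\emph{(i) Deterministic bounds.} Since $\omega_jW_j\le\omega_j\le1/2$, step $j$ lowers $\log\theta_j(i)$ by at most $2\omega_j$. As $\log\theta_j(i)\le0$, its total increase up to time $k$ is at most $|\log\theta_0(i)|+2T_k$. Hence
\begin{equation}\label{det}
\theta_k(i)\ge\theta_0(i)e^{-2T_k},\qquad\|\psi_k\|+\sum_{j<k}\|\psi_{j+1}-\psi_j\|\le C(1+T_k).
\end{equation}
We have $T_k\le Ck^{1-\alpha}\log(k+2)$ and $1-\alpha<\beta$. So $\eps_k\|\psi_k\|$ is bounded and Lemma \ref{mom} applies.

\emph{(ii) The noise.} Define
\[
\Xi(l,k)=\sum_{j=l}^{k-1}\omega_jW_j(e_{J_j}-\theta_\infty),\qquad\Xi^*_t=\sup_{k\ge t}|\Xi(t,k)|.
\]
By \eqref{unb}, $\Xi(l,k)$ equals $q\sum_{j=l}^{k-1}\omega_jw_j(x_j)\bar\nu(x_j)$ plus a martingale with increments at most $C\omega_j$. Apply \eqref{dec} in case (A) to the coordinates of $\nu$, for $1\le l\le j<2l$, with $\Lambda=C(1+T_{2l})$.

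On this range $\sum\delta_j\le C\Lambda$ by \eqref{det}. The maximum and the total variation of $\omega_j/\eps_j$ are at most $Cl^{\beta-\alpha}$. Use Burkholder's inequality for the martingales, summation by parts for the $Y_j$, and \eqref{decb}--\eqref{hmax}. For all $p\ge2$ we get
\[
\Big\|\max_{l\le k\le2l}|\Xi(l,k)|\Big\|_p\le C\big(p\Lambda\log(l+2)\big)^{c}\big(l^{(1+\beta)/2-\alpha}+l^{\beta-\alpha}+l^{1-\alpha-\beta/2}\big),
\]
where $c\ge1$ depends only on $d$, and $C$ is independent of $p$ and $l$.

Fix this $c$, and set $c_d=1/(4(c+1))$ and $\eta=\frac12\min(\beta,1-\beta)$. The last bracket is at most $3l^{1-\alpha-\eta}$, and Assumption \ref{A4} says that $(c+1)(1-\alpha)<\eta/2$. So the right side is at most $Cp^cl^{-\eta/2}$. Summing over $l=t,2t,4t,\dots$ gives $\|\Xi_t^*\|_p\le Cp^ct^{-\eta/2}$. Markov's inequality, with $p$ a small multiple of $t^{\eta/(2c)}$, yields
\begin{equation}\label{tail}
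\PP(\Xi_t^*>\kappa/8)\le C\exp\big(-t^{\eta/(2c)}/C\big).
\end{equation}

\emph{(iii) Small noise keeps $\theta_k$ inside.} Put $\Pi(l,k)=\prod_{j=l}^{k-1}(1-\omega_jW_j)$. Solving the recursion gives
\[
\theta_k-\theta_\infty=\Pi(l,k)(\theta_l-\theta_\infty)+\sum_{j=l}^{k-1}\Pi(j+1,k)\,\omega_jW_j(e_{J_j}-\theta_\infty).
\]
The numbers $\Pi(j+1,k)\in[0,1]$ are nondecreasing in $j$. Summation by parts therefore gives the pathwise bound
\begin{equation}\label{path}
\big|\theta_k-\theta_\infty-\Pi(l,k)(\theta_l-\theta_\infty)\big|\le2\max_{l\le j\le k}|\Xi(l,j)|.
\end{equation}
Suppose $\Xi_t^*\le\kappa/8$ and $k\ge t$. If $\Pi(t,k)\le1/2$, then \eqref{path} gives $\theta_k(i)\ge\kappa/2-\kappa/4$. Otherwise $\theta_k(i)\ge\Pi(t,k)\theta_t(i)\ge\theta_t(i)/2$. Together with \eqref{det}, this shows that $\uth\ge e^{-2T_t}/C$ on $\{\Xi_t^*\le\kappa/8\}$. Since $T_t\to\infty$,
\[
\E\,\uth^{-p}\le C_p+C_p\sum_{t\ge1}e^{2pT_{t+1}}\PP(\Xi_t^*>\kappa/8).
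\]
The series converges by \eqref{tail}, because $1-\alpha<\eta/(2c)$.
\end{proof}

We can now use case (B) with the random bound $\Lambda=C(1+\log(1/\uth))$. Then $B\le C\uth^{-C}$ and $\delta_j\le C\omega_j/\uth$. By H\"older's inequality and Lemma \ref{stab}, for every Borel $f$ of polynomial growth, \eqref{dec} holds along Algorithm \ref{alg} with
\begin{equation}\label{sharp}
\|Y_j\|_p\le C_p,\qquad\|D_j\|_p\le C_p\sqrt{\eps_j},\qquad\|E_j\|_p\le C_p\Big(\eps_j+\frac{\omega_j}{\eps_j}\Big)\qquad(2\le p<\infty).
\end{equation}

\begin{theorem}[$L^p$ convergence rate, restatement of Theorem \ref{t1}]\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, Algorithm \ref{alg} satisfies $\theta_k\to\theta_\infty$ almost surely. If $\alpha<1$, then $\|\theta_k-\theta_\infty\|_p\le C_p(\sqrt{\omega_k/\eps_k}+\eps_k)$ for every $p\ge2$.
\end{theorem}

\begin{proof}
We have $w_j\ge\uth^\zeta$. For $0<y\le1$, \eqref{unb} gives $\E[(1-\omega_jW_j)1_{w_j(x_j)\ge y}\mid\F_j]\le1-qy\omega_j$. Conditioning successively,
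\[
\E\,\Pi(l,k)\le\PP(\uth^\zeta<y)+e^{-qy(T_k-T_l)}.
\]
Take $y=(1+T_k-T_l)^{-1/2}$ and use Lemma \ref{stab}. Since $0\le\Pi\le1$,
\begin{equation}\label{Pi}
\|\Pi(l,k)\|_p\le C_{p,r}(1+T_k-T_l)^{-r}\qquad\text{for all }p,r\ge1.
\end{equation}
In particular $\Pi(t,k)\downarrow0$ almost surely as $k\to\infty$. By \eqref{path}, $\limsup_k|\theta_k-\theta_\infty|\le2\Xi_t^*$ for every $t$. As $\|\Xi_t^*\|_2\to0$, the first claim follows.

Let $\alpha<1$ and $k\ge2$. Choose $k=k_0>k_1>\dots>k_I=\lfloor k/2\rfloor$ with $T_{k_i}-T_{k_{i+1}}\in[1,2]$, except that the last difference may be smaller. Iterating \eqref{path},
\begin{equation}\label{blocks}
|\theta_k-\theta_\infty|\le2\Pi(k_I,k)+2\sum_{i<I}\Pi(k_i,k)X_i,\qquad X_i=\max_{k_{i+1}\le j\le k_i}|\Xi(k_{i+1},j)|.
\end{equation}
On each block, $\omega_j\asymp\omega_k$, $\eps_j\asymp\eps_k$ and $\sum\omega_j\le2$. Decompose $\Xi$ as in the previous proof, now using \eqref{sharp}:
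\[
\|X_i\|_{2p}\le C_p\Big(\sqrt{\frac{\omega_k}{\eps_k}}+\frac{\omega_k}{\eps_k}\Big\|\max_{j\le k}|Y_j|\Big\|_{2p}+\eps_k+\frac{\omega_k}{\eps_k}\Big).
\]
By \eqref{sharp}, $\|\max_{j\le k}|Y_j|\|_{2p}\le C_{p'}k^{1/p'}$ for every $p'\ge2p$. Since $\alpha>\beta$, a large $p'$ gives $\|X_i\|_{2p}\le C_p(\sqrt{\omega_k/\eps_k}+\eps_k)$.

By \eqref{Pi}, $\|\Pi(k_i,k)\|_{2p}\le C_p(1+i)^{-2}$ for $i<I$. Also $\|\Pi(k_I,k)\|_p$ decays faster than any power of $k$, because $T_k-T_{k_I}\asymp k^{1-\alpha}$. H\"older's inequality in \eqref{blocks} finishes the proof.
\end{proof}

\subsection{Technical lemmas}\label{tech}
Only Assumptions \ref{A1} and \ref{A2} are used here.

\begin{proof}[Proof of Lemma \ref{mom}]
Let $y=x_k-\eps_kb_{\psi_k}(x_k,\xi_k)$. If $|x_k|\ge R_0$, then
\[
|y|^2\le|x_k|^2-2\eps_k(a|x_k|^2-a')+4\eps_k^2M^2|x_k|^2\le(1-a\eps_k)|x_k|^2.
\]
Otherwise $|y|\le R$ for a constant $R\ge R_0$. In both cases $V(x)=(|x|-R)_+^2$ satisfies $V(y)\le(1-a\eps_k)V(x_k)$.

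Let $y^\circ$ be the projection of $y$ on the closed ball of radius $R$. Then $V(x_{k+1})\le|y-y^\circ+\sqrt{2\eps_k}z_k|^2$ and $|y-y^\circ|^2=V(y)$. Note that $a\le M$, so $a\eps_k\le1/8$. A Gaussian integral and the inequality $1-a\eps_k\le(1-a\eps_k/2)^2$ give
\[
\E\big[e^{aV(x_{k+1})/8}\mid\F_k\big]\le(1-a\eps_k/2)^{-d/2}\,e^{(1-a\eps_k/2)aV(x_k)/8}.
\]
By Jensen's inequality, $s_k=\log\E e^{aV(x_k)/8}$ satisfies $s_{k+1}\le(1-a\eps_k/2)s_k+da\eps_k/2$. So $s_k\le\max(s_0,d)$, and $|x|^2\le2V(x)+2R^2$ gives the claim.
\end{proof}

In the rest of this section all profiles satisfy $1+\|\psi\|\le\Lambda$. For a function $v$ and a number $A$, we write
\[
v\preceq A\quad\text{if}\quad|v(x)|\le CA(\Lambda\rho(x))^c\ \text{ for all }x.
\]
We omit the subscript $\psi$ when only one profile is involved.

\begin{lemma}[Continuous Poisson equation]\label{cpe}
Let $|f|\le\rho^s$. There is a unique $g=g_\psi\in H^1(\pi)$ with $\pi(g)=0$ and
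\begin{equation}\label{weak}
\int\nabla g\cdot\nabla v\,\frac\pi w\,dx=\int\bar fv\,\pi\,dx\qquad\text{for all }v\in H^1(\pi).
\end{equation}
It is $C^1$, and $\Delta g$ equals $F:=b\cdot\nabla g-w\bar f$ almost everywhere. Moreover,
\begin{gather*}
|g|+|\nabla g|+|F|+\|\nabla^2g\|_{L^2(B(\cdot,1))}\preceq1,\\
|g_\psi-g_\varphi|+|\nabla g_\psi-\nabla g_\varphi|+|F_\psi-F_\varphi|\preceq\|\psi-\varphi\|.
\end{gather*}
\end{lemma}

\begin{proof}
\emph{(i) An energy bound that is uniform in $\psi$.} Put $\mathcal E_\psi(v)=\pi(|\nabla v|^2/w_\psi)$. Because $w_\psi\le1$, the Poincar\'e inequality gives $\pi(\bar v^2)\le C\mathcal E_\psi(v)$ with $C$ independent of $\psi$. The Lax--Milgram theorem yields a unique $g$. Taking $v=g$ in \eqref{weak} gives
\begin{equation}\label{energy}
\pi(g^2)+\mathcal E_\psi(g)\le C.
\end{equation}
Now take $v=\chi w/\pi$ with $\chi\in C_c^\infty$. By \eqref{grad}, $\cL g=-w\bar f$ in distributions. Interior regularity gives $g\in C^1$ and $\Delta g=F$ a.e.

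\emph{(ii) From $L^2$ to pointwise bounds.} We claim that, for $v\in H^1(\pi)$,
\begin{equation}\label{claim}
\pi(v^2)\le A^2\ \text{ and }\ |\cL v|\le A\rho^s\text{ a.e.}\quad\Longrightarrow\quad|v|+|\nabla v|\preceq A.
\end{equation}
By dissipativity there is $R\ge R_0$, independent of $\psi$, with $\cL\rho^s\le-\frac{as}2\rho^s$ for $|x|\ge R$. The estimate \eqref{int1} applies at every $x$ with $r=1/(\Lambda\rho(x))$. Since $\pi$ is bounded below on $B(0,R+1)$, it gives $|v|\le C\Lambda^{d/2}A$ on $B(0,R)$.

Put $y=\pm v-C'\Lambda^{d/2}A\rho^s$ with $C'$ large. Then $y\le0$ on $B(0,R)$, and $\cL y\ge0$ outside this ball. We have $y\in H^1(\pi)$ and $\cL y\in L^2(\pi)$, so we may integrate by parts:
\[
\mathcal E_\psi(y_+)=-\pi(y_+\,\cL y/w)\le0.
\]
Thus $y_+$ is constant, and hence zero. This proves $|v|\le C'\Lambda^{d/2}A\rho^s$. A second use of \eqref{int1} bounds $\nabla v$ and proves \eqref{claim}. The first bound of the lemma follows from \eqref{energy}, \eqref{claim} and \eqref{int2}.

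\emph{(iii) Dependence on the profile.} Let $\delta=\|\psi-\varphi\|$ and $v=g_\psi-g_\varphi$. For $\delta>1$ the triangle inequality suffices. For $\delta\le1$ we have $|w_\varphi^{-1}-w_\psi^{-1}|\le C\delta(w_\varphi w_\psi)^{-1/2}$. Subtracting the two equations \eqref{weak} gives
\[
\mathcal E_\psi(v)=\pi\big((w_\varphi^{-1}-w_\psi^{-1})\nabla g_\varphi\cdot\nabla v\big)\le C\delta\,\mathcal E_\varphi(g_\varphi)^{1/2}\mathcal E_\psi(v)^{1/2}.
\]
So $\pi(v^2)\le C\delta^2$. Also $\cL_\psi v=(b_\psi-b_\varphi)\cdot\nabla g_\varphi-(w_\psi-w_\varphi)\bar f\preceq\delta$. Apply \eqref{claim} with a larger $s$ and $A=C\Lambda^c\delta$. The bound for $F_\psi-F_\varphi$ then follows from the definition of $F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dpe}]
\emph{(i) A smoothing operator.} Let $\mu(\lambda)=\lambda/(e^\lambda-1)$, the generating function in the Euler--Maclaurin formula. For $0<t\le1$, let $H_t$, $S_t$ and $Q_t$ be the Fourier multipliers with symbols $e^{-t|\cdot|^2}$, $\mu(t|\cdot|^2)$ and $\mu'(t|\cdot|^2)$. In particular $H_tv(x)=\E\,v(x+\sqrt{2t}z)$.

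Each operator is convolution with $t^{-d/2}\mathsf k(\cdot/\sqrt t)$ for a Schwartz function $\mathsf k$. It therefore preserves bounds $v\preceq A$, and each derivative placed on the kernel costs a factor $t^{-1/2}$. The identity $e^{-\lambda}(\mu(\lambda)+\lambda)=\mu(\lambda)$ and differentiation of the symbol give
\begin{equation}\label{mult}
H_t(S_t-t\Delta)=S_t,\qquad\partial_tS_t=-Q_t\Delta
\end{equation}
on tempered distributions. Let $g$ and $F$ be as in Lemma \ref{cpe}. Since $\mu(0)=1$, we have $g-S_\eps g=\int_0^\eps Q_tF\,dt$. Hence
\begin{equation}\label{smooth}
g-S_\eps g\preceq\eps,\qquad\nabla(g-S_\eps g)\preceq\sqrt\eps,\qquad\nabla S_\eps g\preceq1,\qquad\nabla^2S_\eps g\preceq\eps^{-1/2}.
\end{equation}

\emph{(ii) Case (A).} Define the linear operator $\cG f=S_\eps g-\eps F$. By \eqref{mult}, $H_\eps\cG f=S_\eps g$; this holds everywhere, since both sides are continuous. So $P_{\psi,\eps}\cG f(x)=\E_\xi S_\eps g(x-\eps b(x,\xi))$. The definition of $F$ then gives the exact identity
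\begin{gather}
\eps^{-1}(\cG f-P_{\psi,\eps}\cG f)=w\bar f-\cR f,\label{ident}\\
\cR f(x)=\E_\xi\int_0^1b(x,\xi)\cdot\big[\nabla g(x)-\nabla S_\eps g(x-t\eps b(x,\xi))\big]dt.\notag
\end{gather}
Note that $\rho(x-t\eps b(x,\xi))\le C\Lambda\rho(x)$. By \eqref{smooth}, $\cR f\preceq\sqrt\eps$. Thus $G=\cG f$ satisfies \eqref{G1} and \eqref{G2}.

Changing $\psi$ to $\varphi$ changes $g$, $\nabla g$, $F$ and $b$ by $\preceq\|\psi-\varphi\|$. As $\eps\nabla^2S_\eps g\preceq1$, the same is true of $\cG f$ and $\cR f$. Next, by \eqref{mult} and \eqref{smooth}, the functions
\[
\eps\,\partial_\eps\cG f=-\eps(Q_\eps F+F),\qquad
\eps\,\partial_\eps\big[\nabla S_\eps g(x-t\eps b)\big]=-\eps\nabla Q_\eps F(x-t\eps b)-t\eps\nabla^2S_\eps g(x-t\eps b)\,b
\]
are both $\preceq1$, where $b=b(x,\xi)$. Therefore
\begin{equation}\label{cont}
|\cG_{\psi,\eps}f-\cG_{\varphi,\eps'}f|+|\cR_{\psi,\eps}f-\cR_{\varphi,\eps'}f|\preceq\|\psi-\varphi\|+|\log(\eps/\eps')|,
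\end{equation}
which includes \eqref{G3}.

\emph{(iii) The remainder has small mean.} From now on we are in case (B), and $B$ denotes any constant of the form $Ce^{c\Lambda}$. We prove
\begin{equation}\label{mean}
|\pi(\cR f/w)|\le B\eps.
\end{equation}
Let $\varpi=\pi/w$. It is locally Lipschitz, and $\varpi+|\nabla\varpi|\le B\rho\,e^{-a|x|^2/4}$ a.e. With $v=g-S_\eps g$, write $\cR f=b\cdot\nabla v+\cR'$.

For the first part, fix $\xi$ and let $\chi:\R\to[0,1]$ be smooth and nondecreasing with bounded derivative. Integration by parts gives
\[
\int\varpi\,\chi(\tU)\nabla\tU\cdot\nabla v=-\int v\,\chi(\tU)\,\mathrm{div}(\varpi\nabla\tU)-\int v\,\varpi\,\chi'(\tU)|\nabla\tU|^2.
\]
Since $|v|\le B\eps\rho^c$, the first integral on the right is at most $B\eps$ in absolute value. So is the second, because $\chi'\ge0$ and
\[
\int\rho^c\varpi\,\chi'(\tU)|\nabla\tU|^2=-\int\chi(\tU)\,\mathrm{div}(\rho^c\varpi\nabla\tU)\le B.
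\]
The resulting bound on the left side is uniform in $\chi$. By dominated convergence it extends to $\chi=1_{(u_i,\infty)}$. The function $1+\psi'$ is a linear combination of these indicators and the constant $1$, with absolute coefficients summing to $1+\TV(\psi')$. Averaging over $\xi$ gives $|\int\varpi\,b\cdot\nabla v|\le B\eps$.

For the second part, Taylor's formula gives
\[
|\cR'(x)|\le C\eps(\Lambda\rho(x))^2\sup_{|y'|\le C\eps\Lambda\rho(x)}|S_\eps\nabla^2g(x-y')|.
\]
Let $\mathsf k_\eps$ be the kernel of $S_\eps$. For every $r>0$,
\[
|\mathsf k_\eps(y-y')|\le C_r\,\eps^{-d/2}(1+|y|/\sqrt\eps)^{-r}(1+|y'|/\sqrt\eps)^r.
\]
Hence
\[
|\cR'(x)|\le C_r\,\eps\,(\Lambda\rho(x))^{r+2}\int\eps^{-d/2}(1+|y|/\sqrt\eps)^{-r}|\nabla^2g(x-y)|\,dy.
\]
Cover $\R^d$ by unit balls, and use the local $L^2$ bound on $\nabla^2g$ and the Gaussian tail of $\pi$. This gives
\[
\int\rho(x)^{r+2}|\nabla^2g(x-y)|\,\pi(dx)\le C_r(\Lambda\rho(y))^{c},
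\]
with $c$ independent of $r$. Taking $r=d+c+1$ yields $\int\varpi|\cR'|\le B\eps$, and \eqref{mean} is proved.

\emph{(iv) Case (B).} Put $f_1=\cR f/w$, so that $|f_1|\le B\sqrt\eps\rho^c$, and define $G=\cG f+\cG f_1$. Applying \eqref{ident} to $f$ and to $f_1$,
\[
\eps^{-1}(G-P_{\psi,\eps}G)=w\bar f-w\,\pi(f_1)-\cR f_1.
\]
We have $|\pi(f_1)|\le B\eps$ by \eqref{mean}, and $|\cR f_1|\le B\eps\rho^c$ by step (ii) and linearity. This is \eqref{G1}. Also by linearity, $\cG f_1$ satisfies \eqref{G2} with an extra factor $\sqrt\eps$.

Finally, let primes refer to $(\varphi,\eps')$, and write $\cG f_1-\cG'f_1'=\cG(f_1-f_1')+(\cG-\cG')f_1'$. Then \eqref{cont} and $|w_\psi^{-1}-w_\varphi^{-1}|\le e^\Lambda\|\psi-\varphi\|$ give \eqref{G3}.
\end{proof}

\section{Ergodicity and dynamic importance sampler}\label{erg}

\begin{lemma}[Convergence of the averaging estimators]\label{avg}
Suppose Assumptions \ref{A1}--\ref{A4} hold, and let $f$ be Borel with polynomial growth. Along Algorithm \ref{alg},
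\[
\frac1k\sum_{j<k}w_j(x_j)\bar f(x_j)=\mathcal M_k+\mathcal A_k,\qquad\mathcal M_k=\frac1k\sum_{j<k}\frac{D_j}{\eps_j},
\]
where $\E\mathcal M_k=0$, $\|\mathcal M_k\|_p\le C_p(k\eps_k)^{-1/2}$ and $\|\mathcal A_k\|_p\le C_p(\eps_k+\omega_k/\eps_k)$ for all $p\ge2$.
\end{lemma}

\begin{proof}
Sum \eqref{dec} and use \eqref{sharp}. Burkholder's inequality bounds $\mathcal M_k$. Since $1/\eps_j$ increases, summation by parts gives $\|\sum_{j<k}(Y_j-Y_{j+1})/\eps_j\|_p\le C_p/\eps_k$. Finally, $1/k\le C\omega_k$, and the averages of $\eps_j$ and of $\omega_j/\eps_j$ over $j<k$ are $\cO(\eps_k)$ and $\cO(\omega_k/\eps_k)$.
\end{proof}

Let $w_\infty=w_{\theta_\infty}$ and $Z=\pi(1/w_\infty)$. Let $g_\infty$ solve \eqref{weak} for the profile $\psi_{\theta_\infty}$.

\begin{theorem}[Convergence of the weighted averaging estimators, restatement of Theorem \ref{t2}]\label{T2}
Suppose Assumptions \ref{A1}--\ref{A4} hold, and let $f$ be Borel with $|f|\le1$. Algorithm \ref{alg} satisfies the following.
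\begin{itemize}
\item[(a)] $\|\widehat f_k-\pi(f)\|_p\le C_p((k\eps_k)^{-1/2}+\eps_k)$ for every $p\ge2$.
\item[(b)] If $\alpha<1$, then $|\E\widehat f_k-\pi(f)|\le C(\omega_k/\eps_k+\eps_k)$.
\item[(c)] If $\beta>1/3$, then $\sqrt{k\eps_k}\,(\widehat f_k-\pi(f))\Rightarrow\mathcal N\big(0,\frac{2Z}{1+\beta}\pi(|\nabla g_\infty|^2/w_\infty)\big)$. The variance is positive unless $f$ is a.e.\ constant.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put
\[
\mathsf e_k=\widehat f_k-\pi(f),\quad\mathsf s_k=\frac1k\sum_{j<k}W_j,\quad\mathsf s_k'=\frac1k\sum_{j<k}\E[W_j\mid\F_j],\quad\mathsf n_k=\frac1k\sum_{j<k}W_j\bar f(x_j).
\]
Then $\mathsf s_k\mathsf e_k=\mathsf n_k$ and $|\mathsf e_k|\le2$, also when $\mathsf s_k=0$. Hence
\begin{equation}\label{ratio}
\mathsf s_k'|\mathsf e_k|\le|\mathsf n_k|+2|\mathsf s_k-\mathsf s_k'|.
\end{equation}
By \eqref{unb}, both $\mathsf s_k-\mathsf s_k'$ and $\mathsf n_k-q(\mathcal M_k+\mathcal A_k)$ are averages of bounded martingale differences. They are therefore $\cO(k^{-1/2})$ in every $L^p$. Moreover $\mathsf s_k'\ge q\uth^\zeta$. Assumption \ref{A4} implies $\alpha>(1+\beta)/2$, so $\omega_k/\eps_k=o((k\eps_k)^{-1/2})$. Now (a) follows from \eqref{ratio}, Lemmas \ref{stab} and \ref{avg}, and H\"older's inequality.

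(b) Lemma \ref{avg} for the function $1/w_\infty$ gives
\[
\Big\|\frac1k\sum_{j<k}\frac{w_j(x_j)}{w_\infty(x_j)}-\frac Zq\,\mathsf s_k'\Big\|_2\le C\big((k\eps_k)^{-1/2}+\eps_k\big).
\]
Also $\sup|w_j/w_\infty-1|\le C\|\psi_j-\psi_{\theta_\infty}\|\le C|\theta_j-\theta_\infty|/\min(\uth,\kappa)$. By Theorem \ref{T1}, Lemma \ref{stab} and dominated convergence, this tends to zero in every $L^p$. So $\mathsf s_k\to q/Z$ in $L^2$. When $\alpha<1$, the rate in Theorem \ref{T1} gives $\|\mathsf s_k-q/Z\|_2\le C(\sqrt{\omega_k/\eps_k}+\eps_k)$. From $(q/Z)\mathsf e_k=\mathsf n_k-\mathsf e_k(\mathsf s_k-q/Z)$ we obtain
\[
\frac qZ|\E\mathsf e_k|\le q\|\mathcal A_k\|_2+\|\mathsf e_k\|_2\,\|\mathsf s_k-q/Z\|_2\le C\Big(\eps_k+\frac{\omega_k}{\eps_k}\Big).
\]

(c) For $\beta>1/3$, $\sqrt{k\eps_k}\,(\mathsf n_k-q\mathcal M_k)\to0$ in $L^2$. Since $\mathsf s_k\to q/Z$, it suffices to find the limit law of $Z\sqrt{k\eps_k}\,\mathcal M_k$.

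Using \eqref{smooth} with $\eps=\min(1,|x-y|)$ shows that
\[
|\nabla g(x)-\nabla g(y)|\le C\Lambda^c(\rho(x)+\rho(y))^c|x-y|^{1/2}.
\]
By the construction of $G$ in case (B), the increments of $G_j$ and of $g_{\psi_j}$ from $x_j$ to $x_{j+1}$ differ by $\cO(\eps_j)$ in $L^2$. Consequently $D_j=\sqrt{2\eps_j}\,\nabla g_{\psi_j}(x_j)\cdot z_j+\cO(\eps_j^{3/4})$ in $L^2$. By Lemma \ref{cpe} and the convergence of $\psi_j$,
\[
\big\|D_j-\sqrt{2\eps_j}\,\nabla g_\infty(x_j)\cdot z_j\big\|_2=o(\sqrt{\eps_j}).
\]
These errors are martingale differences, so their contribution to $\sqrt{k\eps_k}\,\mathcal M_k$ tends to zero in $L^2$.

The remaining martingale has conditional variance $\frac{2\eps_k}k\sum_{j<k}\eps_j^{-1}v(x_j)$, where $v=|\nabla g_\infty|^2$. Put $v_0=\pi(v/w_\infty)/Z$. Apply \eqref{dec} and \eqref{sharp} to the $\pi$-centered function $(v-v_0)/w_\infty$, multiply by $1/\eps_j$, and sum as in Lemma \ref{avg}. This gives
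\[
\sum_{j<k}\frac1{\eps_j}\frac{w_j(x_j)}{w_\infty(x_j)}\big(v(x_j)-v_0\big)=o(k/\eps_k)\quad\text{in }L^2.
\]
We have $w_j/w_\infty\to1$ in every $L^p$ and $\sum_{j<k}\eps_j^{-1}\sim k/((1+\beta)\eps_k)$. So the conditional variance tends to $2v_0/(1+\beta)$ in probability. The fourth moments of the increments sum to $\cO(1/k)$, so Lyapunov's condition holds. The martingale central limit theorem gives the limit $\mathcal N(0,2Z^2v_0/(1+\beta))$, as claimed. If $v_0=0$, then $\nabla g_\infty=0$, and \eqref{weak} forces $\bar f=0$ a.e.
\end{proof}

We turn to the original estimator. Let $\sigma^2=\sup_{|x|\le R_0}\Var_\xi\,\tU(x,\xi)$, which is at most the global supremum used in \eqref{old1} and \eqref{old2}. Consider any adapted sequence $\theta_j\in\Theta$ such that, for constants $K$ and $\Gamma$,
\begin{equation}\label{comp}
\TV(\psi'_{\theta_j})\le K,\qquad\|\psi_{\theta_{j+1}}-\psi_{\theta_j}\|\le\Gamma\omega_j.
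\end{equation}
The first condition bounds the total variation of the gradient multiplier. Both conditions hold for the update of \cite{DLL} if its iterates lie in a compact subset of $\Theta$, as assumed there. They also hold if updates that leave such a set are rejected. Note that $\theta_{j+1}$ is allowed to depend on $x_{j+1}$.

\begin{theorem}[Original estimator, restatement of Theorem \ref{t3}]\label{T3}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Consider a contour scheme with $\psi_j=\psi_{\theta_j}$ satisfying \eqref{comp}, and with $\eps_j=\eps\le\bar\eps$. Let $f$ be Borel with $|f|\le1$, and put $\Delta_k=(k\eps)^{-1/2}+\Gamma T_k/(k\eps)+\eps$.
\begin{itemize}
\item[(a)] The estimator \eqref{oldest} satisfies $\|\widetilde f_k-\pi(f)\|_2\le C(\Delta_k+\Delta u+\sigma^2)$, where $C$ depends only on $d,U,M,a,a',x_0,u_1,u_m$ and $K$.
\item[(b)] With weights $W_j$ drawn as in step 2 of Algorithm \ref{alg}, $\|\widehat f_k-\pi(f)\|_2\le C'\Delta_k$, where $C'$ depends also on $m$, $\zeta$ and $q$.
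\item[(c)] If $\theta_j=\theta$ for all $j$ and $r=\E_\xi\theta^\zeta(J(\tU))/w_\theta$, then $\|\widetilde f_k-\pi(rf)/\pi(r)\|_2\le C((k\eps)^{-1/2}+\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
All the errors are at most $2$, so we may assume $k\eps\ge1$. Each $\psi_{\theta_j}$ is $K$-Lipschitz, and it takes the value $-\zeta\log m$ because $\min_i\theta_j(i)\le1/m\le\max_i\theta_j(i)$. Add the constant $\zeta\log m-K(u_m-u_1)$ to every profile. This leaves the dynamics unchanged and multiplies all weights by one common factor. The new profiles $\psi_j$ take values in $[-2K(u_m-u_1),0]$.

Lemma \ref{mom} and case (B) of Lemma \ref{dpe} now apply with a deterministic $\Lambda$ that is independent of $m$. Summing \eqref{dec} and using \eqref{decb} gives, for every bounded Borel $f$,
\begin{equation}\label{constavg}
\Big\|\frac1k\sum_{j<k}w_j(x_j)\bar f(x_j)\Big\|_2\le C\Delta_k\sup|f|.
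\end{equation}

(a) The rescaled weight is $\widetilde W_j=\exp\psi_j(u_{J(\tU(x_j,\xi_j))})\in[1/C,1]$. For all $u$ we have $|\psi_j(u_{J(u)})-\psi_j(u)|\le K\Delta u$. The exponential has second derivative at most $1$ on $(-\infty,0]$, so
\[
0\le\E_\xi e^{\psi_j(\tU)}-e^{\E_\xi\psi_j(\tU)}\le\tfrac12\Var_\xi\,\psi_j(\tU)\le\tfrac12K^2\sigma^2.
\]
Here we used that $\psi_j(\tU)$ does not depend on $\xi$ when $|x|\ge R_0$. Therefore
\[
\big|\E[\widetilde W_j\mid\F_j]-w_j(x_j)\big|\le K\Delta u+\tfrac12K^2\sigma^2.
\]
Now use \eqref{ratio} with $\widetilde W_j$ in place of $W_j$. The martingale terms are $\cO(k^{-1/2})$ in $L^2$, and $\mathsf s_k'\ge1/C$. So \eqref{constavg} gives (a).

(b) Here $\E[W_j\mid\F_j]$ is a fixed positive multiple of $w_j(x_j)\ge1/C$. Apply \eqref{ratio} and \eqref{constavg}.

(c) Here $\Gamma=0$, $\E[\widetilde W_j\mid\F_j]=w_j(x_j)r(x_j)$ and $r\le C$. Apply \eqref{constavg} to the $\pi$-centered function $r\,(f-\pi(rf)/\pi(r))$. Then use \eqref{ratio} with $\pi(rf)/\pi(r)$ in place of $\pi(f)$.
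\end{proof}

\section{More discussions on the algorithm}\label{more}

The dimension-dependent restriction on $\alpha$ comes only from Lemma \ref{stab}. One can avoid that lemma by building $\psi_\theta$ from $\max(\theta(i),\delta)$ for a fixed $\delta\in(0,1)$, a truncation also considered in \cite{Fort18}. The profiles are then bounded, $w_j\ge\delta^\zeta$ and $\delta_j\le C\omega_j$. So \eqref{sharp} and \eqref{Pi} hold directly, and the proofs above give, for all $0<\beta<\alpha<1$,
\[
\|\theta_k-\theta_\infty\|_p\le C_p\Big(\sqrt{\frac{\omega_k}{\eps_k}}+\eps_k\Big),\qquad
\|\widehat f_k-\pi(f)\|_p\le C_p\Big(\frac1{\sqrt{k\eps_k}}+\frac{\omega_k}{\eps_k}+\eps_k\Big).
\]
The truncation changes only the amount of flattening. The limits remain exact even if some entries of $\theta_\infty$ are smaller than $\delta$.

\end{document}
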